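# Consumed Entanglement and the Reverse Holevo Problem: A strong converse, and the exact rate with feedforward

Claude

*Autonomous unpublished manuscript*

**Abstract.** A quantum memory can simulate a noisy classical channel at a lower rate than a classical memory. We bound this rate by a symmetric, single-letter quantity $C_e$: the infimum of the entanglement that local measurements consume while generating the input–output distribution. For every finite channel, the simulation error at rates below $C_e$ approaches its maximum exponentially fast. Every rate above $C_e$ is achievable if the decoder is told each input after producing the corresponding output. Without this feedforward, $C_e$ remains the optimal rate, and has a closed form, in two cases: channels with two inputs or two outputs, and channels on any alphabet whose noise is heralded, of full support, and sufficiently rare. The earlier bound of Loomis, Mahoney, Aghamohammadi, and Crutchfield turns out to equal the mutual information. Our achievability results count memory dimension and do not require a maximally mixed average memory state.

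## I. Introduction

Nonorthogonal quantum states can store what is needed to reproduce classical statistics in less memory than classical states require [1]. For a channel, the classical benchmark is Wyner's common information [2]. Loomis, Mahoney, Aghamohammadi, and Crutchfield [3] called the search for its quantum counterpart the *reverse Holevo problem*. Their main theorem says that the error stays bounded away from zero at rates below a single-letter quantity $C_{q,l}$. They observed that $C_{q,l}$ is defined asymmetrically, is not evidently computable, and has no matching achievability theorem.

The problem is the commuting case of visible compression of mixed states. Barnum *et al.* [4] proposed compressing maximally parallel purifications, and left open whether this is optimal even for two biased coins. The optimal rate is the regularized entanglement of purification [5, 6], and the entanglement of purification is not additive [7]. Strong converse bounds are known in terms of regularized Rényi quantities [8], and Polloreno [9] has characterized when the rate equals the Holevo information. Negari and Baghali Khanian [10] solved the one-copy problem for two states and conjectured additivity for classical two-qubit states.

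We replace $C_{q,l}$ by a quantity $C_e$, defined in Section II. Section III proves the following for finite alphabets.

1. For every channel, $C_{q,l}=I(X:Y)\le C_e$. The inequality is strict unless any two inputs have identical or disjointly supported output distributions.
2. For every channel, an exponential strong converse holds below $C_e$, even if past inputs are fed forward to the decoder.
3. For every channel, $C_e$ is the optimal rate with feedforward.
4. Without feedforward, $C_e$ is the optimal rate, and is an explicit entropy, for all channels with two inputs or two outputs. The same holds for sufficiently rare, full-support heralded noise on any alphabet.

Reference [3] requires the average memory state to be maximally mixed. Our converse holds with or without this requirement. Our achievability statements drop it.

The matrix inequality behind the two-input case is the derivative at $p=2$ of the norm compression inequality conjectured by Audenaert [11]. Reference [10] pointed out that this conjecture would imply additivity for classical two-qubit states. The symmetric $2\times2$ case follows from Heinävaara's matrix Hanner inequality [12]. Fang [13] proved a triangular case and a related comparison for square block matrices. Our proofs do not use these results.

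## II. Notation and definitions

### A. Classical channels

A channel $W(y|x)$ and an input distribution $P(x)>0$ define $P(x,y)=P(x)W(y|x)$. Let $\psi$ be the matrix with entries $\sqrt{P(x,y)}$. Logarithms are natural, $h_2$ is the binary entropy, and $\|\cdot\|_p$ is the Schatten norm. We write $S(A)=-\operatorname{Tr}A\log A$ for any $A\ge0$, normalized or not. All spaces are finite dimensional.

### B. Quantum models of channels

An $(n,M,\epsilon)$-*model* encodes each input word $x^n$ in a state on $\mathbb C^M$ and measures it to obtain $y^n$. The resulting distribution must satisfy $\|\widehat P-P^{\otimes n}\|_1\le\epsilon$. The largest possible error is $2$.

A *feedforward model* has the same encoder. Its decoder produces the outputs one at a time by quantum instruments, and is told $x_i$ after it emits $y_i$. This notion comes from classical source coding [14]. Every model is a feedforward model.

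Let $R$ and $R_{\rm ff}$ be the infima of the rates $\frac1n\log M$ that allow $\epsilon\to0$ in the two settings.

The *q-machine* [1] encodes $x$ as $\sum_y\sqrt{W(y|x)}\,|y\rangle$. Schumacher compression gives

$$R_{\rm ff}\le R\le S_q:=S(\psi^T\psi).\tag{1}$$

For two inputs with probabilities $\pi_0,\pi_1$ and fidelity $F=\sum_y\sqrt{W(y|0)W(y|1)}$,

$$S_q=h_2\!\left(\tfrac12-\tfrac12\sqrt{1-4\pi_0\pi_1(1-F^2)}\right).\tag{2}$$

The quantity $C_{q,l}$ of Ref. [3] is the infimum of $\chi+I(Z:Y|X)$ over exact one-letter models. Here $\chi$ is the Holevo information of the encoding states $\rho_x$. The variable $Z$ labels an eigenvector of $\rho_X$, drawn with probability equal to its eigenvalue and then measured.

### C. Consumed entanglement

A *realization* of $P$ is a block matrix $\Psi=(\Psi_{xy})$, with $\Psi_{xy}:\mathcal B_y\to\mathcal A_x$ and $\|\Psi_{xy}\|_2^2=P(x,y)$. It is the coefficient matrix of a bipartite pure state on which local projective measurements yield $P$. We write $\Psi_x$ for a block row and set

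$$a_{xy}=\Psi_{xy}\Psi_{xy}^\dagger,\qquad \phi_{xy}=\Psi_{xy}/\sqrt{P(x,y)}.$$

When $P(x,y)=0$, $\phi_{xy}$ is any matrix of unit $2$-norm. The entanglement consumed by the measurements, and its infimum over realizations, are

$$L(\Psi)=S(\Psi\Psi^\dagger)-\sum_{x,y}P(x,y)\,S(\phi_{xy}\phi_{xy}^\dagger),\qquad C_e=\inf_\Psi L(\Psi).$$

Transposition shows that $C_e$ is symmetric in $X$ and $Y$. The scalar realization $\psi$ gives $C_e\le S_q$. For a Markov chain $X-U-Y$, the direct sum over $u$ of the rank-one matrices $\big(\sqrt{P(x,y,u)}\big)_{x,y}$ has $L=I(XY:U)$. Thus $C_e$ extends Wyner's optimization.

### D. Examples

Take the binary symmetric channel with uniform input and crossover probability $p=0.1$. The bound of Ref. [3] is $0.531$ qubits, and Wyner's rate is $0.873$ bits. Theorem 3 gives the optimal quantum rate, $h_2(\frac12-\sqrt{p(1-p)})$, which is $0.722$ qubits. Its ratio to the earlier bound diverges as $p\to\frac12$.

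The redundant binary symmetric channel of Ref. [3] has two outputs. The q-machine studied there is therefore asymptotically optimal for every input distribution.

## III. Rates of quantum models

### A. The earlier bound

**Result 1.** *For every channel, $C_{q,l}=I(X:Y)$.*

*Proof.* Holevo's bound [15] gives $C_{q,l}\ge I(X:Y)$.

Suppose first that the entries of $W$ are multiples of $1/D$. Use the basis $|y,j\rangle$, $1\le j\le DK$, and measure $y$. For $1\le k\le K$, let $\Pi_{x,k}$ project onto the $D$ basis vectors with

$$(k-1)DW(y|x)<j\le kDW(y|x).$$

Put $\rho_x=\sum_k\Pi_{x,k}/(DkH_K)$, where $H_K$ is the harmonic number. Every vector in a Fourier basis of the range of $\Pi_{x,k}$ yields the distribution $W(\cdot|x)$. With these eigenvectors the model is exact and $I(Z:Y|X)=0$. Both properties survive a small perturbation that makes the positive eigenvalues distinct.

The diagonal entries of $\rho_x$ are at most $W(y|x)/(jH_K)$. Let $\sigma$ be the diagonal state with entries $P(y)/(jH_{DK})$. Then

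$$\chi\le\sum_xP(x)\,D(\rho_x\|\sigma)\le I(X:Y)+\log(H_{DK}/H_K),$$

and the last term vanishes as $K\to\infty$.

In general, write $W=(1-\eta)W'+\eta W''$ with $W'$ a rational channel. Take the weighted direct sum of the above model for $W'$ and the q-machine for $W''$. This adds at most $\eta\log|\mathcal X|+h_2(\eta)$ to the cost for $W'$. Let $\eta\to0$. ∎

### B. Asymptotics: A strong converse

For any block matrix, define

$$\mathcal G(\Psi)=S(\Psi\Psi^\dagger)-\sum_{x,y}S(a_{xy}).$$

For a realization, $\mathcal G=L-H(XY)$.

**Lemma 1.** *Given $P$ and $\delta>0$, there are real numbers $\ell_{xy}$ with $H(XY)+\sum P(x,y)\ell_{xy}\ge C_e-\delta$ such that every block matrix satisfies*

$$\mathcal G(\Psi)\ge\sum_{x,y}\ell_{xy}\|\Psi_{xy}\|_2^2.\tag{3}$$

*Proof.* The functional $\mathcal G$ is homogeneous of degree two and additive under blockwise direct sums. Hence $C_e-H(XY)$ is convex in $P$. Chen and Winter [16] found the analogous convexity for the regularized entanglement of purification.

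To see that this function is continuous, embed all $\mathcal A_x$ in one space $\mathcal A$. The states $\Psi\Psi^\dagger$ on $\mathbb C^{\mathcal X}\otimes\mathcal A$ and $\bigoplus a_{xy}$ on $\mathbb C^{\mathcal X\times\mathcal Y}\otimes\mathcal A$ have the same marginal on $\mathcal A$. So $\mathcal G$ is a difference of two entropies conditioned on $\mathcal A$. Now vary $P$ with the $\phi_{xy}$ fixed. By the Alicki–Fannes inequality [17], $\mathcal G$ has a modulus of continuity that depends only on the alphabets, and so does its infimum.

A continuous convex function on the simplex is the supremum of its linear minorants, which proves the claim. ∎

The next lemma turns (3) into a Rényi inequality, uniformly in the dimensions. Its proof differentiates an analytic family in the manner of Rochberg and Weiss [18].

**Lemma 2.** *If (3) holds for all block matrices and $\delta>0$, there is $\alpha\in(0,1)$ such that all block matrices satisfy*

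$$\operatorname{Tr}|\Psi|^{2\alpha}\ge\sum_{x,y}e^{(1-\alpha)(\ell_{xy}-\delta)}\operatorname{Tr}|\Psi_{xy}|^{2\alpha}.\tag{4}$$

*Proof.* Put $p=2\alpha\in[\frac32,2)$ and $\theta=1/p=\frac12+\eta$. Normalize $\Psi=U|\Psi|$ so that $\|\Psi\|_p=1$. Taking powers on supports, define

$$f(z)=U|\Psi|^{pz},\qquad0\le\operatorname{Re}z\le1.$$

Then $\|f(z)\|_{1/\operatorname{Re}z}=1$ and $f(\theta)=\Psi$. Let $\Phi=f(\frac12)$.

Fix $(x,y)$ and take the polar decomposition $B=\Phi_{xy}=V|B|$. Set

$$g(z)=V|B|^{2z},\qquad k(z)=\frac{f(z)_{xy}-g(z)}{z-\frac12},\qquad j_{xy}(z)=\operatorname{Tr}|B|^{2-2z}V^\dagger k(z).$$

These functions are bounded and analytic on the strip. On both boundary lines $\|k(z)\|_{1/\operatorname{Re}z}\le4$. The three-lines theorem for Schatten norms extends this to the whole strip. Hölder's inequality then gives $|j_{xy}|\le4$, and Cauchy's estimate gives $j_{xy}(\theta)=j_{xy}(\frac12)+O(\eta)$.

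For $1<p\le2$, the Clarkson–McCarthy inequality [19] reads

$$\|A+E\|_p^p+\|A-E\|_p^p\le2\|A\|_p^p+2\|E\|_p^p.$$

Apply it with $A=g(\theta)$ and $E=\eta k(\theta)$, and bound the convex function $\|A-E\|_p^p$ below by its tangent at $E=0$. This gives

$$\begin{aligned}\|\Psi_{xy}\|_p^p&\le\|B\|_2^2+p\eta\operatorname{Re}j_{xy}(\theta)+2(4\eta)^p\\&=\|\Phi_{xy}\|_2^2+(1-\alpha)\operatorname{Re}j_{xy}(\tfrac12)+O\big((1-\alpha)^{3/2}\big),\end{aligned}$$

with an absolute implied constant.

Since $f'(\frac12)=\Phi\log|\Phi|^2$ and $g'(\frac12)=B\log|B|^2$, we have $\sum_{x,y}j_{xy}(\frac12)=-\mathcal G(\Phi)$. The right side of (4) is therefore at most

$$1+(1-\alpha)\Big[\sum_{x,y}\ell_{xy}\|\Phi_{xy}\|_2^2-\mathcal G(\Phi)-\delta\Big]+O\big((1-\alpha)^{3/2}\big).$$

The constant now depends only on $\ell$, $\delta$, and the alphabets. By (3), the bracket is at most $-\delta$. The whole expression is thus at most $1$ when $\alpha$ is close to $1$. ∎

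**Theorem 1.** *For every channel and every $r<C_e$, there is $c>0$ with the following property. Every $(n,M,\epsilon)$-model with $\log M\le nr$, with or without feedforward, has*

$$\epsilon\ge2-4e^{-cn}.$$

*Proof.* Choose $\delta>0$ with $r<C_e-3\delta$. Take $\ell$ and $\alpha$ from Lemmas 1 and 2.

We may let the decoder keep all environments. Its $i$th step is then given by operators $K_{y_i}$ that depend on $(x^{i-1},y^{i-1})$ and satisfy $\sum_{y_i}K_{y_i}^\dagger K_{y_i}=I$. For each history $(x^i,y^i)$, form a matrix $\Psi^{x^iy^i}$ by stacking the block rows

$$\sqrt{P(x^n)\rho_{x^n}}\;K_{y_1}^\dagger\cdots K_{y_i}^\dagger$$

over all completions $x^n$ of $x^i$.

The one-step extensions of a history are the blocks of a matrix indexed by $(x_{i+1},y_{i+1})$. That matrix has the same nonzero singular values as $\Psi^{x^iy^i}$. So (4) can be applied $n$ times.

For the empty history, $\Psi^\dagger\Psi$ is a state on $\mathbb C^M$, and $\operatorname{Tr}|\Psi|^{2\alpha}\le M^{1-\alpha}$. For a complete history, $\operatorname{Tr}|\Psi^{x^ny^n}|^{2\alpha}\ge\widehat P(x^n,y^n)^\alpha$. Writing $\ell^n=\sum_i\ell_{x_iy_i}$, we obtain

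$$M^{1-\alpha}\ge\sum_{x^n,y^n}e^{(1-\alpha)(\ell^n-n\delta)}\,\widehat P^{\,\alpha}.$$

By Hoeffding's inequality, $\ell^n-\log P^{\otimes n}\ge n(C_e-2\delta)$ outside a set of $P^{\otimes n}$-probability at most $e^{-c'n}$. Using $\min(a,b)\le a^{1-\alpha}b^\alpha$ where this holds,

$$1-\frac\epsilon2\le\sum\min(P^{\otimes n},\widehat P)\le e^{-c'n}+\big(Me^{-n(C_e-3\delta)}\big)^{1-\alpha}.$$

Both terms decay exponentially. ∎

### C. Asymptotics: Achievability with feedforward

Reference [3] notes that coherence obstructs Wyner's method of discarding unused memory. We reuse that memory instead: whatever survives one measurement carries the encoding of later inputs. The construction combines Gaussian random codes [20] with the backward chaining of classical feedforward codes [14].

**Theorem 2.** *For every channel, $R_{\rm ff}=C_e$.*

*Proof.* Theorem 1 gives $R_{\rm ff}\ge C_e$.

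Fix a realization. Write $S=S(\Psi^\dagger\Psi)$ and $\bar S=S-L(\Psi)$. Tensoring every block with $I_2/\sqrt2$ preserves $L$, so we may assume $\bar S>0$. Fix $0<\delta<\bar S$.

Pass to $\Psi^{\otimes n}$, and let $x,y$ denote words. Let $\Pi$ be a typical projector of $(\Psi^\dagger\Psi)^{\otimes n}$, of rank at most $D=\lceil e^{n(S+\delta)}\rceil$. Put $d'=\lceil e^{n(\bar S-\delta)}\rceil$, and enlarge each $\mathcal B_y$, if necessary, to dimension at least $d'$.

*One block.* Let $G_x:\mathbb C^{d'}\to\mathcal A_x$ have independent standard complex Gaussian entries. Let $J_{xy}$ be an isometry in the polar decomposition of $\phi_{xy}^\dagger G_x$. Then

$$J_x=\sum_y\sqrt{W(y|x)}\,J_{xy}$$

is an isometry into $\bigoplus_y\mathcal B_y$. With $\sigma=\phi_{xy}\phi_{xy}^\dagger$, the inequality $(1-\sqrt\lambda)^2\le|1-\lambda|$ gives

$$\|J_{xy}-\phi_{xy}^\dagger G_x\|_2^2\le\|I-G_x^\dagger\sigma G_x\|_1.$$

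Split $\sigma=\sigma'+\sigma''$, where $\sigma'$ keeps the eigenvalues at most $e^{-n(\bar S-\delta/2)}$. The Gaussian second moment is

$$\mathbb E\|G_x^\dagger\sigma'G_x-(\operatorname{Tr}\sigma')I\|_2^2=d'^2\operatorname{Tr}\sigma'^2.$$

Therefore

$$\frac1{d'}\,\mathbb E\|I-G_x^\dagger\sigma G_x\|_1\le\sqrt{d'e^{-n(\bar S-\delta/2)}}+2\operatorname{Tr}\sigma''.$$

By the law of large numbers, the average of this bound over $P(x,y)$ tends to zero. Thus $J_x$ is close, in normalized $2$-norm and on average, to $E_x=\Psi_x^\dagger G_x/\sqrt{P(x)}$. Moreover,

$$\frac1{d'}\sum_xP(x)\,\mathbb E\|(I-\Pi)E_x\|_2^2=\operatorname{Tr}(I-\Pi)(\Psi^\dagger\Psi)^{\otimes n}\to0.$$

Hence, for some choice of the $G_x$, the operator $\sum_xP(x)J_x^\dagger(I-\Pi)J_x$ has trace $o(d')$. Restrict to the eigenvectors of its $d=\lceil d'/2\rceil$ smallest eigenvalues. Then

$$\sum_xP(x)\,J_x^\dagger(I-\Pi)J_x\le\eta_nI,\qquad\eta_n\to0.\tag{5}$$

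The encoder applies $J_x$ to a $d$-dimensional register and compresses onto the range of $\Pi$, substituting a fixed state on failure. The decoder measures and emits $y$, is told $x$, and undoes $J_{xy}$.

Without compression, $y$ has exactly the distribution $W(\cdot|x)$ and the register is returned intact, together with its correlations with any reference. With compression, (5) and the gentle measurement lemma bound the average trace-norm error by $3\sqrt{\eta_n}$. This holds whenever the register and its reference are independent of $x$.

*Chaining.* Encode $k$ blocks from last to first, starting from a fixed state on $\mathbb C^d$. At each stage, embed the current memory $\mathbb C^{M'}$ in $\mathbb C^d\otimes\mathbb C^{\lceil M'/d\rceil}$ and apply the block encoder to the first factor. The current memory depends only on later inputs, so the independence condition holds.

The decoder works from first to last. The total error is at most $3k\sqrt{\eta_n}$, and the final dimension is at most $d(2D/d)^k$. Fewer than $k$ leftover inputs can be stored directly. As $n\to\infty$, the rate is at most $L(\Psi)+2\delta+\bar S/k$. Now let $k\to\infty$ and $\delta\to0$, and take the infimum over $\Psi$. ∎

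### D. Without feedforward: Two inputs or two outputs

By (1) and Theorem 1, feedforward is unnecessary whenever $C_e=S_q$. We now give a criterion for this equality. It uses integrals of positive parts, as in Frenkel's formula for relative entropy [21]. Let $N(H)$ be the number of eigenvalues of a Hermitian matrix $H$ that exceed $1$.

**Lemma 3.** *Fix $P$, a positive measure $\omega$, and a family $H_s=\sum_yu_y(s)\,a_{x(s)y}$ with real coefficients. Suppose that:*

*(a) Every positive multiple $\Psi$ of a realization satisfies $\log\det(I+\Psi\Psi^\dagger)\ge\int N(H_s)\,\omega(ds)$.*

*(b) Equality holds for every positive multiple of $\psi$.*

*(c) The family has one pole for each $(x,y)$ with $P(x,y)>0$. Near it, in a parameter $v\downarrow0$, we have $H_s=a_{xy}/v+O(1)$ and $\omega=(1+O(v))\,dv$. Away from the poles, the coefficients are bounded.*

*Then $C_e=S_q$.*

*Proof.* Fix a realization $\Psi$. Apply (a) to $\Psi/\sqrt t$ and (b) to $\psi/\sqrt t$, subtract, and integrate over $0<t<T$. For $A\ge0$ and $T\to\infty$,

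$$\int_0^T\log\det(I+A/t)\,dt=S(A)+(1+\log T)\operatorname{Tr}A+o(1).$$

For $\psi$, the matrix $H_s$ reduces to the number $h_s=\operatorname{Tr}H_s$. Therefore

$$S(\Psi\Psi^\dagger)-S_q+o(1)\ge\int\big[\operatorname{Tr}\min\big((H_s)_+,T\big)-\min\big((h_s)_+,T\big)\big]\,\omega(ds).$$

Outside the neighborhoods $v<v_0$ of the poles, the integrand is nonnegative for large $T$, because $\operatorname{Tr}H_+\ge(\operatorname{Tr}H)_+$.

Inside such a neighborhood, replace $H_s$ by $a_{xy}/v$ and $\omega$ by $dv$. By Weyl's perturbation inequality, this changes the integral by $O(v_0)$, uniformly in $T$. For large $T$,

$$\int_0^{v_0}\min(\lambda/v,T)\,dv=\lambda+\lambda\log(v_0T/\lambda).$$

So the neighborhood contributes $P(x,y)S(\phi_{xy}\phi_{xy}^\dagger)+O(v_0)$. Letting $T\to\infty$ and then $v_0\to0$ gives $L(\Psi)\ge S_q$. ∎

For two inputs, we verify (a) using eigenvalues relative to an indefinite form. See Foth [22] for inequalities of this kind.

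**Theorem 3.** *If the channel has two inputs or two outputs, then $R=C_e=S_q$ for every input distribution.*

*Proof.* By the symmetry of $C_e$ and $S_q$, take $\mathcal X=\{0,1\}$. Define

$$r_y=\psi_{1y}/\psi_{0y},\qquad z_y=\psi_{0y}\psi_{1y},\qquad z=\sum_yz_y.$$

Let $\mu_1\ge\mu_2$ be the eigenvalues of $\psi\psi^T$, and let $(1,r_*)$ be its positive eigenvector. Then

$$\mu_1=\pi_0+zr_*=\pi_1+z/r_*,\qquad\mu_2=\pi_1-zr_*.\tag{6}$$

By the continuity shown in Lemma 1, we may assume that $|\mathcal Y|\ge2$, that $P>0$, and that $r_*$ and the $r_y$ are all distinct.

For $s>0$, put

$$d_0(s)=\frac1s-\frac1{r_*},\qquad d_1(s)=r_*-s,\qquad d(s)=d_0(s)+d_1(s)=\frac{(r_*-s)(s+1/r_*)}s.$$

All three functions decrease and vanish at $r_*$. Our family has two branches, $x=0,1$:

$$H_x(s)=\sum_y\frac{d(r_y)}{d_x(s)-d_x(r_y)}\,a_{xy},\qquad\omega_x(ds)=\frac{|d_x'(s)|}{|d(s)|}\,ds.$$

*Condition (a).* Let $k_y=\dim\mathcal B_y$. On $\bigoplus_y\mathcal B_y$, define

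$$\Gamma=\bigoplus_y\frac{I}{d(r_y)},\qquad A_x=\bigoplus_y\frac{d_x(r_y)}{d(r_y)}I+\Psi_x^\dagger\Psi_x.$$

Both $A_x$ are positive definite, and their sum is $A=I+\Psi^\dagger\Psi$. Choose a basis $v_i$ that diagonalizes the forms $A$ and $\Gamma$ simultaneously, with $v_i^\dagger\Gamma v_i=\pm1$. Then

$$\log\det A=\sum_i\log v_i^\dagger Av_i-\sum_yk_y\log|d(r_y)|.\tag{7}$$

Fix a sign. Let $\mathcal I$ be the interval on which $d$ has that sign. Let $Q$ have as columns the $v_i$ of that sign. There are $\sum_{r_y\in\mathcal I}k_y$ of them.

Define $\varphi_x$ on $(0,\infty)$ by $\varphi_x'(|d_x(s)|)=1/|d(s)|$ for $s\in\mathcal I$, and let it be constant beyond the range of $|d_x|$. These functions are concave. Choose their additive constants so that

$$\varphi_0(|d_0|)+\varphi_1(|d_1|)=\log|d|\quad\text{on }\mathcal I.$$

For $a,b>0$, taking tangents at the point where $|d(s)|=a+b$ shows that $\log(a+b)\ge\varphi_0(a)+\varphi_1(b)$.

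By this inequality and Jensen's inequality, the terms of (7) with our sign sum to at least

$$\sum_x\Big[\operatorname{Tr}\varphi_x(Q^\dagger A_xQ)-\sum_{r_y\in\mathcal I}k_y\,\varphi_x(|d_x(r_y)|)\Big]=\sum_x\int_{\mathcal I}\big[k(s)-j_x(s)\big]\,\omega_x(ds).$$

Here $k(s)$ is the sum of $k_y$ over those $r_y$ lying between $s$ and $r_*$. The number $j_x(s)$ counts the eigenvalues of $Q^\dagger A_xQ$ that are at most $|d_x(s)|$.

For $s\notin\{r_y\}$, write

$$d_x(s)\Gamma-A_x=D-\Psi_x^\dagger\Psi_x,\qquad D=\bigoplus_y\frac{d_x(s)-d_x(r_y)}{d(r_y)}I.$$

The matrix $D$ has $k(s)$ positive eigenvalues, and $\Psi_xD^{-1}\Psi_x^\dagger=H_x(s)$. Comparing the inertias of the two Schur complements of

$$\begin{pmatrix}D&\Psi_x^\dagger\\\Psi_x&I\end{pmatrix}$$

shows that $D-\Psi_x^\dagger\Psi_x$ has $k(s)-N(H_x(s))$ nonnegative eigenvalues. Its compression by $Q$ is $|d_x(s)|I-Q^\dagger A_xQ$, which has $j_x(s)$ nonnegative eigenvalues. Hence $k(s)-j_x(s)\ge N(H_x(s))$. Summing over the two signs proves (a).

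*Condition (b).* For the scalar matrix $\psi$, Eq. (6) gives $H_1(s)-H_0(s)=\sum_yd(r_y)z_y=0$. Both therefore equal

$$h(s)=\sum_y\frac{d(r_y)P(1,y)}{r_y-s}.$$

Substitution, again using (6), gives

$$h(0)=h(\infty)=0,\qquad h(r_*)=-\mu_1,\qquad h(-1/r_*)=-\mu_2.$$

At each pole $r_y$, the function $h$ tends to $+\infty$ on the side away from $r_*$, and to $-\infty$ on the other side. For $t>0$, the equation $h(s)=t$ thus has a positive root $s_y$ on the far side of each $r_y$, before the next pole. By degree, these are all its roots. So

$$1-h(s)/t=\prod_y\frac{s-s_y}{s-r_y},$$

and $\{h>t\}$ is the union of the intervals between $r_y$ and $s_y$. Since $\omega_0+\omega_1=|d'/d|\,ds$, the factored form of $d$ yields

$$\exp\int_{h>t}(\omega_0+\omega_1)=\prod_y\frac{d(s_y)}{d(r_y)}=\frac{(1-h(r_*)/t)\,(1-h(-1/r_*)/t)}{1-h(0)/t}.$$

The right side is $(1+\mu_1/t)(1+\mu_2/t)=\det(I+\psi\psi^T/t)$, which proves (b).

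*Condition (c).* Restrict both measures to $\{h>0\}$. This preserves (a) and (b). Each pole is now approached from one side only. On that side $v=(d_x(s)-d_x(r_y))/d(r_y)$ is positive and $\omega_x=\big(d(r_y)/d(s)\big)\,dv$. The coefficients are bounded elsewhere, including at $0$ and $\infty$.

Lemma 3 gives $C_e=S_q$. Equation (1) and Theorem 1 complete the proof. ∎

This yields explicit bounds for arbitrary alphabets.

**Result 2 (Strict improvement).** *Let $U-X-Y$ be a Markov chain in which each value of $U$ is compatible with at most two inputs. Then*

$$C_e\ge I(U:Y)+\sum_uP(u)\,S_q(P_{XY|u})\ge I(X:Y).$$

*Moreover, $C_e>C_{q,l}$ unless any two rows of $W$ are identical or disjointly supported.*

*Proof.* Given a realization $\Psi$, the blocks $\sqrt{P(u|x)/P(u)}\,\Psi_{xy}$ form a realization $\Psi^u$ of $P_{XY|u}$. The difference $L(\Psi)-\sum_uP(u)L(\Psi^u)$ is the Holevo information of the states $\Psi^{u\dagger}\Psi^u$, so it is at least $I(U:Y)$. Theorem 3 gives the first inequality. The second follows from Holevo's bound $S_q(P_{XY|u})\ge I(X:Y|U=u)$.

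Holevo's bound is strict for noncommuting states [15]. If two rows are neither identical nor disjoint, their q-machine states do not commute. Let $U$ merge just those two inputs, and use Result 1. ∎

The exceptional case agrees with the criterion of Ref. [9]. Theorem 3 also extends to two noncommuting states. Recall that the entanglement of purification $E_P$ is the least entanglement entropy of a purification whose ancilla is split between the two parties [6].

**Result 3 (Two mixed states).** *Let $\sigma_0,\sigma_1$ have probabilities $\pi_0,\pi_1$, and define $S_q$ by (2) with $F=\|\sqrt{\sigma_0}\sqrt{\sigma_1}\|_1$. Their unassisted visible compression rate, under average block trace distance, is $S_q$, with an exponential strong converse. For $\tau=\sum_x\pi_x|x\rangle\langle x|\otimes\sigma_x$ and every bipartite state $\tau'$,*

$$E_P(\tau\otimes\tau')=S_q+E_P(\tau').$$

*Proof.* By Uhlmann's theorem, the two states have purifications with overlap $F$. These give both upper bounds [4, 10].

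Some measurement turns the two states into distributions with the same fidelity $F$ [23]. Applied to each output, it turns a compression code into a model of a two-input channel without increasing the error. Theorems 1 and 3 give the converse.

Now apply a projective dilation of this measurement, and measure $x$, on any purification of $\tau\otimes\tau'$. Every conditional state purifies $\tau'$, so it has entanglement at least $E_P(\tau')$. By Theorem 3, the measurements consumed at least $S_q$. ∎

This proves the von Neumann case of the conjecture in Ref. [10]. It also shows that the two-state protocol of Ref. [4] is optimal.

### E. Without feedforward: Heralded noise

Norm compression fails for $3\times3$ block matrices [11]. Lemma 3 nevertheless applies to channels that contain an arbitrary positive channel of any size.

Let $V$ be a channel from $\mathcal X$ to an alphabet $\mathcal E$ disjoint from $\mathcal X$. The *heralded-noise channel* $W_p$ outputs $x$ itself with probability $1-p$, and outputs $e\in\mathcal E$ with probability $pV(e|x)$.

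**Theorem 4.** *Fix an input distribution and a channel $V$ with strictly positive entries. There is $p_0>0$, depending on both, such that $W_p$ has $R=C_e=S_q$ for all $0<p\le p_0$.*

*Proof.* Let $m=|\mathcal X|$ and $p\le\frac12$. Write $b=(x,e)$, and put $Z_b=p^{-1/2}(I+a_{xx})^{-1/2}\Psi_{xe}$. Then

$$\log\det(I+\Psi\Psi^\dagger)=\sum_x\log\det(I+a_{xx})+f(Z),\qquad f(Z):=\log\det(I+pZZ^\dagger).\tag{8}$$

For $\Psi=\psi/\sqrt t$ and $\lambda=(1+t)^{-1/2}$, the blocks $Z_b$ are the numbers

$$z_b(\lambda)=\lambda\sqrt{\frac{P(x)V(e|x)}{1-\lambda^2+(1-p)P(x)\lambda^2}}.$$

Extend $z_b$ along its tangent for $\lambda>1$. Then $c^{-1}\le z_b'\le c$ for some $c\ge1$ independent of $p$.

Let $n_b(\lambda)$ count the singular values of $Z_b$ above $z_b(\lambda)$. We claim that, for small $p$, every block matrix $Z$ satisfies

$$f(Z)\ge\sum_b\int_0^1n_b(\lambda)\,\partial_bf(z(\lambda))\,dz_b(\lambda).\tag{9}$$

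Set $K=\sqrt{8m}$ and $\Lambda=cK$. For $0<\lambda\le\Lambda$ and small $p$,

$$\partial_bf(z(\lambda))=2p\,z_b(\lambda)\big(1+O(p\lambda^2)\big)>0.\tag{10}$$

*Bounded blocks.* Suppose first that all $\|Z_b\|_\infty\le K$. Obtain $U_b(\lambda)$ from $Z_b$ by replacing its singular values above $z_b(\lambda)$ by $1$, and the others by $0$. Then $Z_b=\int U_b\,dz_b$. Put $T_b=\int U_b\,d\lambda$, so that $\|T_b\|_\infty\le\Lambda$.

The trace $\operatorname{Tr}(ZZ^\dagger)^k$ is a sum over closed walks $w=(b_1,\dots,b_{2k})$ in the complete bipartite graph on $\mathcal X$ and $\mathcal E$. If $\lambda_j$ is the largest of $\lambda_1,\dots,\lambda_{2k}$, define

$$\delta_w=n_{b_j}(\lambda_j)-\operatorname{Re}\operatorname{Tr}U_{b_1}(\lambda_1)U_{b_2}(\lambda_2)^\dagger\cdots U_{b_{2k}}(\lambda_{2k})^\dagger.$$

This is nonnegative, since the trace of a product of contractions is bounded by the rank of any factor. Let $\Delta_k=\sum_w\int\delta_w\prod_idz_{b_i}(\lambda_i)$, and note that $\Delta_1=0$. Expanding the logarithm for small $p$ gives

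$$f(Z)-\sum_b\int_0^\Lambda n_b\,\partial_bf\,dz_b=\sum_{k\ge2}\frac{(-p)^k}k\,\Delta_k.\tag{11}$$

By (10) and (11), it suffices to prove $\Delta_k\le C^k\Delta_2$, with $C$ independent of $p$ and of the block dimensions. We use a reflection argument of the kind used for chessboard estimates [24].

For a walk $u$, let $T_u$ be the ordered product of the $T_b$ or $T_b^\dagger$ along it. Up to factors $c^{\pm2k}$, the contribution of $w$ to $\Delta_k$ equals

$$\Delta(w):=\int\delta_w\prod_id\lambda_i=\frac1{2k}\sum_i\operatorname{Tr}|T_{b_i}|^{2k}-\operatorname{Re}\operatorname{Tr}T_w\ \ge0.$$

Cut $w$ at two opposite vertices into walks $u,u'$ of length $k$ with the same endpoints. With a bar denoting reversal,

$$\Delta(w)=\tfrac12\Delta(u\bar u)+\tfrac12\Delta(u'\bar u')+\tfrac12\|T_u-T_{u'}\|_2^2.\tag{12}$$

Let $D$ be the largest $\Delta(w)$ among walks of length four, so that $D\le c^4\Delta_2$. For $k=2$, Eq. (12) gives $\|T_u-T_{u'}\|_2\le\sqrt{2D}$. For general $k$, change the interior vertices of $u$ into those of $u'$ one at a time. This bounds the last term of (12) by $\eta=k^2\Lambda^{2k-4}D$.

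Let $M_j$ be the largest $\Delta(w)$ among closed walks of length $2k$ that contain $\min(j,2k)$ cyclically consecutive copies of one edge. Then $M_j=0$ for $j\ge2k$. Cutting at the start of such a run in (12) gives

$$M_j\le\tfrac12M_{2j}+\tfrac12M_1+\eta.$$

Iterating $\lceil\log_22k\rceil$ times gives $M_1\le8k\eta$. There are $(m|\mathcal E|)^k$ walks, so $\Delta_k\le C^k\Delta_2$. This proves (9) for bounded blocks.

*General blocks.* Split each block row as $Z_x=Z_x'+Z_x''$, where $Z_x''$ carries the singular values above $K$. Let $r=\max_x\operatorname{rank}Z_x''$. Then $Z^\dagger Z=Z'^\dagger Z'+Z''^\dagger Z''$. If $pmK^2\le1$, then $I+pZ'^\dagger Z'\le2I$, and so

$$f(Z)\ge f(Z')+r\log(1+pK^2/2)\ge f(Z')+2pmr.$$

Passing from $Z'$ to $Z$ raises each $n_b$ by at most $r$. The right side of (9) therefore rises by at most

$$r\,f(z(1))\le rp\,\|z(1)\|_2^2\le2pmr.$$

Thus (9) holds in general.

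*Applying Lemma 3.* With $v=pz_b(\lambda)^2$, Sylvester's law of inertia gives $n_b(\lambda)=N(a_{xe}/v-a_{xx})$. By (10), the measure in (9) is $(1+O(v))\,dv$. Also,

$$\log\det(I+a_{xx})=\int_0^\infty N(a_{xx}/v)\,\frac{dv}{1+v}.$$

So (8) and (9) give conditions (a) and (c). For $Z=z(\lambda_0)$ with $\lambda_0<1$, each $n_b$ is the indicator of $\lambda<\lambda_0$, and (9) is an equality. This is condition (b).

Hence $C_e=S_q$. Equation (1) and Theorem 1 complete the proof. ∎

## IV. Concluding remarks

Reference [3] suggested that the symmetric picture, in which both variables arise from shared entanglement, would be the productive one. In that picture, the relevant cost is the entanglement that the measurements consume. For finite channels, and with no constraint on the average memory state, we showed that:

1. Below $C_e$, simulation fails exponentially fast, whereas the earlier threshold equals $I(X:Y)$.
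2. With feedforward, $C_e$ is the exact rate.
3. Without feedforward, the q-machine attains $C_e$ for two inputs, for two outputs, and for sufficiently rare, full-support heralded noise.

Three questions are left open. We do not know whether feedforward ever lowers the rate, that is, whether $R>C_e$ for some channel. We have no bound on the dimension needed in the infimum that defines $C_e$, so for general channels Result 2 supplies only an explicit lower bound. Finally, we have not determined whether requiring a maximally mixed average memory state raises the rate.
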